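\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newcommand{\vct}[1]{\bm{#1}}
\newcommand{\scalprod}[2]{\left\langle #1,#2 \right\rangle}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbf{Prob}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Lossless rounding guarantees for exemplar-based clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The linear programming relaxation of $k$-medoids clustering may split its $k$ exemplars into fractions and so undercut every clustering with $k$ centers. We ask how many whole centers, placed anywhere in Euclidean space, always suffice to do at least as well as the relaxation. Earlier bounds grow with the number of points. We prove that a number depending only on $k$ suffices in every dimension. For squared distances the least such number is $k\ln k-k\ln\ln k+O(k)$, and it is exactly $2$ when $k=2$. The leading term $k\ln k$ is the same for every positive power of the distance and for Gaussian and exponential kernels.
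\end{abstract}

\section{Introduction}

A cluster can be represented by one of its own points, a \textit{medoid} or exemplar, or by a freely placed center such as its \textit{centroid}. The linear programming (LP) relaxation of $k$-medoids clustering offers a third choice: it spreads $k$ units of weight over many exemplars and lets each point divide itself among them. Nellore and Ward \cite{nw} proved that for points drawn from well-separated balls, the relaxation makes no use of this freedom. On other data it does, and its optimum is then lower than the cost of any $k$ medoids. Splitting exemplars and moving them off the data are thus two ways to improve on medoids, and it is natural to compare them. \textbf{This paper determines how many free centers are needed to match $k$ units of fractional exemplars with no loss in cost.}

A small example shows what is involved. Put three points at each vertex of an equilateral triangle of circumradius $1$ and a tenth point at its center. Take $k=2$ and add up squared distances. The best two medoids cost $6$. Opening half an exemplar at each of the four locations costs $5$. Two free centers, one at a vertex and one at the midpoint of the opposite side, cost $4.75$, so they make up the difference. With unsquared distances the same fractional solution still costs $5$. Now any two centers cost at least $3\sqrt3>5$, because two vertices must share a center, and a third center is needed. For large datasets in high dimension, it is not clear that any bounded number of extra centers is enough.

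\subsection{Setup and principal result}

Let $\vct x_1,\dots,\vct x_N\in\mathbb R^d$, with repetitions allowed, and write $[N]=\{1,\dots,N\}$. Dissimilarities have the form $w(\vct x,\vct y)=\varphi(\|\vct x-\vct y\|^2)$, where $\|\cdot\|$ is the Euclidean norm. Call $w$ \textit{admissible} if one of the following holds.
\begin{enumerate}
\item[(a)] $\varphi$ is continuous, concave, nondecreasing and nonconstant on $[0,\infty)$, with $\varphi(0)=0$.
\item[(b)] $w(\vct x,\vct y)=\|\vct x-\vct y\|^p$ for some $p>2$.
\end{enumerate}
Class (a) contains $\|\vct x-\vct y\|^p$ for $0<p\le2$. It also contains the kernel dissimilarities $1-e^{-\|\vct x-\vct y\|^2}$ and $1-e^{-\|\vct x-\vct y\|}$, at any bandwidth. The relaxation, called \textsc{LinKMed} in \cite{nw}, is
\begin{align*}
\min_{\vct z\in\mathbb R^{N\times N}}\ &\frac1N\sum_{i=1}^N\sum_{j=1}^N w(\vct x_i,\vct x_j)\,z_{ij}\\
\text{s.t. }&\sum_{j=1}^N z_{ij}=1,\quad i\in[N]\\
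&\sum_{j=1}^N z_{jj}\le k\\
&0\le z_{ij}\le z_{jj},\quad i,j\in[N].
\end{align*}
Denote its optimal value by $\LP_k$. The cost of a finite nonempty set of centers $\mathcal C\subset\mathbb R^d$ is
\[
\cost(\mathcal C)=\frac1N\sum_{i=1}^N\min_{\vct c\in\mathcal C}w(\vct x_i,\vct c).
\]
Let $m_w(k)$ be the least $m$ such that every dataset, of any size and in any dimension, has a set $\mathcal C$ of at most $m$ centers with $\cost(\mathcal C)\le\LP_k$.

\begin{theorem}\label{thm:main}
Let $k\ge2$ be an integer.
\begin{enumerate}
\item For squared distances, $m_w(2)=2$ and
\[
m_w(k)=k\ln k-k\ln\ln k+O(k).
\]
\item There is an absolute constant $B$ such that for every admissible $w$,
\[
k\ln k-k\ln\ln k-Bk\ \le\ m_w(k)\ \le\ k\ln k+B_wk,
\]
where $B_w=10$ in class (a) and $B_w=3p+5$ in class (b).
\end{enumerate}
\end{theorem}

\begin{remark}
The centers must be allowed to leave the data. If they have to be exemplars, no bound in terms of $k$ exists, even for squared distances and $k=2$. See Proposition \ref{prop:exemplars}.
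\end{remark}

\begin{remark}\label{rem:alg}
The upper bounds also hold when the LP chooses from an arbitrary finite list of candidate centers. For squared distances and rational input, the proof of statement 2 is a deterministic polynomial-time algorithm. It returns at most $k\ln k+10k$ centers whose cost is no greater than that of the best $k$ candidates.
\end{remark}

\subsection{Relevant works}

We have not found the quantity $m_w(k)$ in the literature. The closest results fall into three groups.
\begin{itemize}
\item \textbf{Rounding with extra centers.} For arbitrary dissimilarities, Lin and Vitter \cite{lv1} and Young \cite{young00} come within a factor $1+\varepsilon$ of the LP with $O_\varepsilon(k\log N)$ centers. Chrobak, Kenyon, Noga and Young \cite{ckny} remove the $\varepsilon$ with $O(k\log N)$ centers, and Young \cite{young25} lowers the count to $(1+2\ln(N/k))k$. These results select centers from the candidate list, where some dependence on $N$ is unavoidable. Counts independent of $N$ are known if a loss is accepted. Filtering gives a constant factor with $O(k)$ centers in a metric space \cite{lv2}. For squared Euclidean distances, Makarychev, Makarychev, Sviridenko and Ward \cite{mmsw} obtain a factor $1+e^{-\Omega(\beta)}$ with $\beta k$ centers, which exceeds $1$ for every $\beta$.

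We borrow the sampling step of \cite{young00,young25} and the filtering of \cite{lv2}. As in \cite{mmsw}, points missed by the sample fall back on a small reserve of centers. The new step is to compare the loss from the reserve with the gain from combining two fractional exemplars, instead of with the LP value. The ratio of that loss to that gain is bounded independently of the data. That averaging sampled points gives better centers is itself an old idea \cite{iki}.

\item \textbf{Integrality gaps.} Constant-factor algorithms with $k$ centers have been improved repeatedly; see \cite{answ} and, for recent work, \cite{byrka,anand}. Grandoni et al.\ \cite{grandoni} give a five-cluster instance on which the LP has a gap above $1.2$ even when centroids are candidates. Cohen-Addad, Karthik and Lee \cite{ckl} use indicator vectors of sets of a fixed size to prove hardness results, and gaps that survive $\Omega(k)$ additional centers from a candidate list. Our lower bound uses point sets of the same type. It has to control arbitrary centers, and nearly $k\ln k$ of them.

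\item \textbf{Tightness of clustering relaxations.} The recovery guarantees of \cite{nw} were followed by those of Awasthi et al.\ \cite{abckvw} for unsquared distances, which Del Pia and Ma \cite{dm} corrected and extended. These guarantees assume separated clusters. De Rosa, Khajavirad and Wang \cite{dkw} study a different LP for $2$-means, giving conditions for tightness and inputs on which it fails. The identity $m_w(2)=2$ requires no assumption on the data.
\end{itemize}

\subsection{Organization}

Section \ref{sec:round} settles $k=2$ for squared distances and proves the upper bound for all admissible dissimilarities. Section \ref{sec:squared} saves $k\ln\ln k$ centers for squared distances. Section \ref{sec:lower} proves the lower bound, using a moment estimate derived in the appendix. Theorem \ref{thm:main} is the combination of Proposition \ref{prop:two} with Theorems \ref{thm:general}, \ref{thm:squared} and \ref{thm:lower}. Section \ref{sec:end} lists what remains open.

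\section{Rounding guarantees via pairs of exemplars}\label{sec:round}

A \textit{fractional clustering of mass $K$} consists of finitely many sites $\vct y_j\in\mathbb R^d$, not necessarily distinct, together with weights $\mu_j>0$ and numbers $z_{ij}$ such that
\[
\sum_j\mu_j=K,\qquad 0\le z_{ij}\le\mu_j,\qquad \sum_jz_{ij}=1\quad(i\in[N]).
\]
Draw $I$ uniformly from $[N]$. Given $I$, draw $J$ and $J'$ independently from the distribution $(z_{Ij})_j$. Put $\vct X=\vct x_I$, $\vct Y=\vct y_J$ and $\vct Y'=\vct y_{J'}$. The \textit{value} of the fractional clustering is $\Ex\,w(\vct X,\vct Y)$.

An optimal solution of \textsc{LinKMed} gives a fractional clustering of mass $k$ and value $\LP_k$. Keep the $j$ with $z_{jj}>0$, set $\vct y_j=\vct x_j$ and $\mu_j=z_{jj}$, and raise one weight if the total is below $k$. So it suffices to round fractional clusterings. We begin with the case in which no extra center is needed.

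\begin{proposition}\label{prop:two}
For squared distances, every fractional clustering of mass $2$ has value at least the cost of some set of at most two centers. Hence $m_w(2)=2$.
\end{proposition}

\begin{proof}
Translate so that $\sum_i\vct x_i=\vct0$. For $S\subseteq[N]$, let $f_S=|S|/N$ and
\[
\beta(S)=\frac{\big\|\frac1N\sum_{i\in S}\vct x_i\big\|^2}{f_S(1-f_S)},
\]
with $\beta(\emptyset)=\beta([N])=0$. Serving $S$ and its complement by their centroids costs $\Ex\|\vct X\|^2-\beta(S)$. Since the centroid is the best center for $S$, every $\vct y$ satisfies
\begin{equation}\label{eq:oneset}
\frac1N\sum_{i\in S}\|\vct x_i-\vct y\|^2\ \ge\ \frac1N\sum_{i\in S}\|\vct x_i\|^2-(1-f_S)\beta(S).
\end{equation}
Let $S(j,t)=\{i:z_{ij}>t\}$ for $0\le t\le\mu_j$, and let $\beta^*$ be the largest value of $\beta$ on these sets. Apply \eqref{eq:oneset} to $S(j,t)$ and $\vct y_j$, integrate over $t$, and sum over $j$. Because $\int_0^{\mu_j}\ind\{i\in S(j,t)\}\,dt=z_{ij}$, the result is
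\[
\Ex\|\vct X-\vct Y\|^2\ \ge\ \Ex\|\vct X\|^2-\beta^*\sum_j\int_0^{\mu_j}(1-f_{S(j,t)})\,dt\ =\ \Ex\|\vct X\|^2-\beta^*(2-1).
\]
The right side is the cost of one of the splits. Finally, two distinct points have $\LP_2=0$, so one center does not always suffice.
\end{proof}

\begin{remark}
For squared distances, $\LP_2$ therefore lies between the optimal $2$-means and $2$-medoids costs. In particular, \textsc{LinKMed} with $k=2$ has an integral optimum whenever the data contain the two centroids of an optimal $2$-means clustering, however much the clusters overlap.
\end{remark}

Larger $k$ requires two standard tools. The first is the sampling step of \cite{young00,young25} in greedy form.

\begin{lemma}\label{lem:greedy}
Suppose a fractional clustering has mass $K$ and value at most $A$, and $\cost(\mathcal C)\le A+E$ with $E\ge0$. For each integer $t\ge0$, one can add at most $t$ of its sites to $\mathcal C$ so that the cost is at most $A+e^{-t/K}E$.
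\end{lemma}

\begin{proof}
Add site $j$ with probability $\mu_j/K$, and then move each point $i$ to it with probability $z_{ij}/\mu_j$. Point $i$ moves to site $j$ with probability $z_{ij}/K$ and stays put with probability $1-1/K$. The expected cost is thus at most $(1-1/K)\cost(\mathcal C)+A/K\le A+e^{-1/K}E$. The best site does at least as well. Repeat $t$ times.
\end{proof}

The second tool is filtering \cite{lv2}, applied here to the sites rather than to the data. Given a fractional clustering of mass $k$, let $r_j\ge0$ be the least radius for which
\[
\mathcal N_j=\{l:\|\vct y_l-\vct y_j\|\le r_j\}
\]
has total weight at least $1/2$.

\begin{lemma}\label{lem:filter}
Both of the following hold.
\begin{enumerate}
\item $\Prob\left(\|\vct Y-\vct Y'\|\ge r_J\mid I,J\right)\ge1/2$.
\item There are a set $\mathcal C_0$ of at most $2k$ sites and vectors $\vct v_j$ such that $\vct y_j+\vct v_j\in\mathcal C_0$ and $\|\vct v_j\|\le2r_j$ for all $j$.
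\end{enumerate}
\end{lemma}

\begin{proof}
The sites at distance less than $r_j$ from $\vct y_j$ have total weight less than $1/2$, and $z_{il}\le\mu_l$. This proves statement 1. For statement 2, visit the sites in order of nondecreasing $r_j$. Retain $j$ if $\mathcal N_j$ is disjoint from $\mathcal N_l$ for every $l$ retained earlier. At most $2k$ sites are retained. If $j$ is not retained, then $\mathcal N_j$ meets $\mathcal N_l$ for some retained $l$ with $r_l\le r_j$, so $\|\vct y_l-\vct y_j\|\le2r_j$.
\end{proof}

Call a fractional clustering \textit{centered} if each $\vct y_j$ minimizes $\vct y\mapsto\sum_iz_{ij}w(\vct x_i,\vct y)$ over $\mathbb R^d$. Minimizers exist because projecting onto the convex hull of the data increases no distance to a data point. Moving the sites to minimizers cannot increase the value, so we may always assume a centered clustering. The radii $r_j$ are then computed from the moved sites.

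Now define
\begin{align*}
g(\vct x,\vct y,\vct y')&=\frac{w(\vct x,\vct y)+w(\vct x,\vct y')}2-\min\Big\{w(\vct x,\vct y),\,w(\vct x,\vct y'),\,w\Big(\vct x,\frac{\vct y+\vct y'}2\Big)\Big\},\\
D(\vct x,\vct y,\vct v)&=w(\vct x,\vct y+\vct v)+w(\vct x,\vct y-\vct v)-2w(\vct x,\vct y).
\end{align*}
The quantity $g\ge0$ is what a point gains by choosing among two sites and their midpoint. The second difference $D$ will bound what is lost by displacing a centered site.

\begin{lemma}\label{lem:local}
If $\|\vct v\|\le2\|\vct y-\vct y'\|$, then $D(\vct x,\vct y,\vct v)\le\Lambda\,g(\vct x,\vct y,\vct y')$. Here $\Lambda=64$ in class (a) and $\Lambda=p^26^p$ in class (b).
\end{lemma}

\begin{proof}
Let $\delta=\|\vct y-\vct y'\|$. Let $a_0\le a_1$ be the numbers $\|\vct x-\vct y\|^2$ and $\|\vct x-\vct y'\|^2$ in order, and let $s=(a_0+a_1)/2$. The squared distance from $\vct x$ to the midpoint is $s-\delta^2/4$.

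In class (a), put $\psi(t)=\varphi(a_0+t)-\varphi(a_0)$. This function is concave and nondecreasing, with $\psi(0)=0$. The parallelogram law and the concavity of $\varphi$ give
\[
D\le2\big(\varphi(\|\vct x-\vct y\|^2+\|\vct v\|^2)-\varphi(\|\vct x-\vct y\|^2)\big)\le2\psi(4\delta^2)\le32\,\psi(\delta^2/4).
\]
If $a_1-a_0\ge\delta^2/4$, then $g\ge(\varphi(a_1)-\varphi(a_0))/2\ge\psi(\delta^2/4)/2$. Otherwise $0\le s-\delta^2/4\le a_0-\delta^2/8$, and
\[
g\ge\varphi(a_0)-\varphi(a_0-\delta^2/8)\ge\psi(\delta^2/8)\ge\psi(\delta^2/4)/2.
\]
In both cases $D\le64g$.

In class (b), convexity gives
\[
g\ge s^{p/2}-(s-\delta^2/4)^{p/2}\ge s^{p/2-1}\delta^2/4.
\]
The Hessian of $\|\cdot\|^p$ at $\vct u$ has operator norm $p(p-1)\|\vct u\|^{p-2}$. Also $\delta\le2\sqrt s$, so $\|\vct x-\vct y\|+\|\vct v\|\le\sqrt{2s}+4\sqrt s\le6\sqrt s$. Hence
\[
D\le p(p-1)(6\sqrt s)^{p-2}\cdot4\delta^2\le16p(p-1)6^{p-2}g\le p^26^pg.\qedhere
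\]
\end{proof}

\begin{theorem}\label{thm:general}
Let $w$ be admissible and $k\ge2$. Every fractional clustering of mass $k$ has value at least the cost of some set of at most $k\ln k+B_wk$ centers.
\end{theorem}

\begin{proof}
Assume the clustering is centered. Let $A$ be its value, and let $G=\Ex\,g(\vct X,\vct Y,\vct Y')$. The centers are chosen in three rounds.

First take $\mathcal C_0$ from Lemma \ref{lem:filter}. Centering gives $\Ex\,w(\vct X,\vct Y-\vct v_J)\ge A$, so
\[
\cost(\mathcal C_0)-A\le\Ex\,w(\vct X,\vct Y+\vct v_J)-A\le\Ex\,D(\vct X,\vct Y,\vct v_J).
\]
Condition on $I$ and $J$, which fixes $D(\vct X,\vct Y,\vct v_J)$. With conditional probability at least $1/2$ we have $\|\vct v_J\|\le2r_J\le2\|\vct Y-\vct Y'\|$, and then Lemma \ref{lem:local} applies. Since $g\ge0$ always,
\begin{equation}\label{eq:reserve}
\cost(\mathcal C_0)\le A+2\Lambda G.
\end{equation}

Next use Lemma \ref{lem:greedy} to add $\lceil k\ln(2\Lambda(k+2))\rceil$ sites. By \eqref{eq:reserve}, the cost falls to at most $A+G/(k+2)$.

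Last, form a second fractional clustering. Point $i$ draws $j$ and $l$ independently from its row of $\vct z$ and goes to the best of $\vct y_j$, $\vct y_l$ and $(\vct y_j+\vct y_l)/2$. It goes to site $j$ with probability at most $2\mu_j$, and to the midpoint indexed by the ordered pair $(j,l)$ with probability at most $\mu_j\mu_l$. With these bounds as weights, the second clustering has mass $k(k+2)$ and value $A-G$. By Lemma \ref{lem:greedy}, adding $k$ of its sites brings the cost to at most
\[
A-G+e^{-1/(k+2)}\Big(1+\frac1{k+2}\Big)G\le A.
\]

Since $k+2\le2k$, the number of centers is at most $3k+1+k\ln(4\Lambda k)\le k\ln k+(3.5+\ln(4\Lambda))k$. The values of $\Lambda$ in Lemma \ref{lem:local} give $3.5+\ln(4\Lambda)\le B_w$.
\end{proof}

For squared distances the centered sites are weighted centroids, and filtering compares only squared distances. Each greedy step scans the sites or their pairwise midpoints. This proves the algorithmic claim of Remark \ref{rem:alg}.

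\section{A sharp guarantee for squared distances}\label{sec:squared}

In the sampling behind the second round above, each point is offered about $\ln k$ centers and uses only one. The surplus can be put to work. We perturb every sampled center slightly, in a direction that favors about a $1/\ln k$ fraction of its points. A point then has a constant chance of being favored by one of the centers offered to it. The resulting gain exceeds that guaranteed by $k$ midpoints by a factor of order $\ln k$, so sampling can stop about $k\ln\ln k$ steps sooner.

\begin{theorem}\label{thm:squared}
There is an absolute constant $k_0$ with the following property. For squared distances and $k\ge k_0$, every fractional clustering of mass $k$ has value at least the cost of some set of at most $k\ln k-k\ln\ln k+12k$ centers.
\end{theorem}

\begin{proof}
Assume the clustering is centered, with value $A$. Then $\sum_iz_{ij}(\vct x_i-\vct y_j)=\vct0$ for each $j$, so
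\begin{equation}\label{eq:orth}
\Ex\scalprod{\vct X-\vct Y}{\vct u_J}=0\quad\text{for every family of vectors }(\vct u_j).
\end{equation}
Let $V=\Ex\,r_J^2$. By \eqref{eq:orth}, the set $\mathcal C_0$ of Lemma \ref{lem:filter} satisfies
\begin{equation}\label{eq:reserve2}
\cost(\mathcal C_0)\le\Ex\|\vct X-\vct Y-\vct v_J\|^2=A+\Ex\|\vct v_J\|^2\le A+4V.
\end{equation}
Put $\Delta=\|\vct X-\vct Y\|^2-\|\vct X-\vct Y'\|^2$ and distinguish two cases.

\medskip\noindent\textit{Case 1: $\Ex|\Delta|\ge V/4$.} Sending each point to the nearer of two independent draws defines a fractional clustering with weights $2\mu_j$. It has mass $2k$ and value $A-\Ex|\Delta|/2\le A-V/8$. By \eqref{eq:reserve2} and Lemma \ref{lem:greedy}, adding $7k$ sites to $\mathcal C_0$ gives cost at most
\[
A-\frac V8+e^{-7/2}\,\frac{33V}8\le A,
\]
because $e^{7/2}>33$. So $9k$ centers suffice.

\medskip\noindent\textit{Case 2: $\Ex|\Delta|<V/4$.} We first choose the directions of the perturbations. Let
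\[
\vct a_{jl}=\frac{r_j^2\,(\vct y_l-\vct y_j)}{\|\vct y_l-\vct y_j\|^2}\quad\text{if }\|\vct y_l-\vct y_j\|\ge r_j>0,
\]
and let $\vct a_{jl}=\vct0$ otherwise. Then $\|\vct a_{jl}\|\le r_j$. The identity $2\scalprod{\vct X-\vct Y}{\vct Y'-\vct Y}=\|\vct Y-\vct Y'\|^2+\Delta$ gives
\[
2\scalprod{\vct X-\vct Y}{\vct a_{JJ'}}\ge r_J^2\,\ind\{\|\vct Y-\vct Y'\|\ge r_J\}-|\Delta|.
\]
By Lemma \ref{lem:filter}, the right side has expectation at least $V/2-V/4$. Put $\vct b_{jl}=\vct a_{jl}-\sum_{l'}(\mu_{l'}/k)\vct a_{jl'}$. The subtracted vector depends only on $j$, so \eqref{eq:orth} yields
\begin{equation}\label{eq:drift}
2\,\Ex\scalprod{\vct X-\vct Y}{\vct b_{JJ'}}\ge V/4.
\end{equation}
Moreover,
\begin{equation}\label{eq:b}
\sum_l\frac{\mu_l}k\vct b_{jl}=\vct0,\qquad\sum_l\frac{\mu_l}k\|\vct b_{jl}\|^2\le r_j^2,\qquad\|\vct b_{jl}\|\le2r_j.
\end{equation}

Now choose the centers. Set
\[
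q=\lceil k/\ln k\rceil,\qquad\gamma=\frac1{32q},\qquad t=\lceil k(\ln k-\ln\ln k+9)\rceil.
\]
A \textit{trial} draws indices $Z_0,Z_1,\dots,Z_q$ independently from $(\mu_l/k)_l$ and proposes the center
\[
\vct y_{Z_0}+\gamma\vct\xi,\qquad\vct\xi=\sum_{s=1}^q\vct b_{Z_0Z_s}.
\]
Let $\mathcal C$ consist of $\mathcal C_0$ and the proposals of $t$ independent trials. Then $|\mathcal C|\le2k+t$, which is within the stated bound. It remains to show that $\Ex\cost(\mathcal C)\le A$.

Fix a point $i$. Mark each drawn index $l$ independently with probability $z_{il}/\mu_l$. A draw is then marked with probability $1/k$, and a marked draw has distribution $(z_{il})_l$. In one trial, let $H$ be the event that at least one of $Z_1,\dots,Z_q$ is marked. It has probability $\pi=1-(1-1/k)^q$, and it is independent of $Z_0$ and the mark of $Z_0$. Call the trial \textit{usable} if $Z_0$ is marked, and \textit{favorable} if it is usable and $H$ occurs.

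Assign $i$ to the proposal of the first favorable trial. If there is none, use the first usable trial. If there is none of those either, use the nearest center in $\mathcal C_0$. These three outcomes have respective probabilities
\[
P_1=1-(1-\pi/k)^t,\qquad P_2=1-P_0-P_1,\qquad P_0=(1-1/k)^t,
\]
none of which depends on $i$. In the first outcome, the chosen trial is distributed as a usable trial conditioned on $H$. In the second, it is distributed as a usable trial conditioned on $H^c$. In both, $Z_0$ has distribution $(z_{ij})_j$.

To compute the moments of $\vct\xi$, consider a single trial with $Z_0=j$. Write $\bar{\vct b}_{ij}=\sum_lz_{il}\vct b_{jl}$ and $\theta=(q/k)(1-1/k)^{q-1}$. For $s\ge1$, the vector $\vct b_{jZ_s}$ has mean zero by \eqref{eq:b}, so
\[
\Ex\big[\vct b_{jZ_s}\ind\{Z_s\text{ unmarked}\}\big]=-\Ex\big[\vct b_{jZ_s}\ind\{Z_s\text{ marked}\}\big]=-\bar{\vct b}_{ij}/k.
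\]
Independence of the draws then gives
\[
\Ex[\vct\xi\ind_{H^c}]=-\theta\,\bar{\vct b}_{ij},\qquad\Ex[\vct\xi\ind_H]=\theta\,\bar{\vct b}_{ij}.
\]
For the second moments, \eqref{eq:b} gives $\Ex[\|\vct\xi\|^2\ind_{H^c}]\le\Ex\|\vct\xi\|^2\le qr_j^2$. Conditioning on one draw being marked leaves the other $q-1$ summands independent with mean zero, so
\[
\Ex[\|\vct\xi\|^2\ind_H]\le\sum_{s=1}^q\Ex\big[\|\vct\xi\|^2\ind\{Z_s\text{ marked}\}\big]\le\frac qk\big(4+(q-1)\big)r_j^2.
\]

Expand $\|\vct x_i-\vct y_j-\gamma\vct\xi\|^2$, and average over the three outcomes and over $i$. This gives
\begin{equation}\label{eq:total}
\Ex\cost(\mathcal C)\le P_0\cost(\mathcal C_0)+(1-P_0)A-2\gamma\kappa\,\Ex\scalprod{\vct X-\vct Y}{\vct b_{JJ'}}+\gamma^2QV,
\end{equation}
where
\[
\kappa=\theta\Big(\frac{P_1}\pi-\frac{P_2}{1-\pi}\Big),\qquad Q=\frac{P_1\,q(q+3)}{k\pi}+\frac{P_2\,q}{1-\pi}.
\]
These two numbers depend only on $k$. As $k\to\infty$, each of $\pi$, $\theta$ and $q/k$ is asymptotic to $1/\ln k$, and $t\pi/k\to1$. Hence $P_1\to1-1/e$, $P_0\to0$ and $P_2\to1/e$, so $\kappa\to1-1/e$ and $Q/q\to1$. Choose $k_0$ so that $\kappa\ge1/2$, $Q\le2q$ and $q\le2k/\ln k$ for all $k\ge k_0$. Insert \eqref{eq:reserve2} and \eqref{eq:drift} into \eqref{eq:total}, and use $P_0\le e^{-t/k}\le e^{-9}(\ln k)/k$:
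\[
\Ex\cost(\mathcal C)-A\le V\Big(4P_0-\frac\gamma8+2q\gamma^2\Big)=V\Big(4P_0-\frac1{512q}\Big)\le V\,\frac{\ln k}k\Big(4e^{-9}-\frac1{1024}\Big)\le0.
\]
Some realization of $\mathcal C$ therefore has cost at most $A$.
\end{proof}

\section{A lower bound from subsets of fixed size}\label{sec:lower}

Fix $k\ge2$ and write $\rho=1/k$. For an integer $L\ge2$, let $d=kL$ and let $T$ be a uniformly random $L$-element subset of $[d]$. In this section and the appendix, $\vct X\in\mathbb R^d$ is the centered indicator vector of $T$:
\[
X_j=\ind\{j\in T\}-\rho.
\]
Its squared norm is always $R=L(1-\rho)$. Its squared distance to the coordinate vector $\vct e_j$ is
\begin{equation}\label{eq:ej}
\|\vct X-\vct e_j\|^2=R-(1-2\rho)+2\cdot\ind\{j\notin T\}.
\end{equation}
Giving each $\vct e_j$ weight $1/L$ uses mass $k$ and serves every value of $\vct X$ at squared distance $R-(1-2\rho)$.

A center on the line spanned by a unit vector $\vct u$ is at squared distance at least $R-\scalprod{\vct X}{\vct u}^2$ from $\vct X$. The next lemma says that, up to an expected error of order $k^{-2}$, the saving $\scalprod{\vct X}{\vct u}^2$ is at most $1$ when $T$ contains one particular index and at most $3/4$ otherwise. It is proved in the appendix.

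\begin{lemma}\label{lem:slice}
There is an absolute constant $B_0$ such that for every unit vector $\vct u\in\mathbb R^d$ and every index $j^*$ maximizing $|u_j|$,
\[
\Ex\Big(\scalprod{\vct X}{\vct u}^2-\frac34-\frac14\ind\{j^*\in T\}\Big)_+\le B_0\rho^2\qquad\text{and}\qquad\Ex\scalprod{\vct X}{\vct u}^4\le B_0.
\]
\end{lemma}

\begin{theorem}\label{thm:lower}
There is an absolute constant $B$ such that the following holds for every admissible $w$ and every $k\ge2$. If $1\le m\le k\ln k-k\ln\ln k-Bk$, then there is a dataset on which every set of at most $m$ centers costs more than $\LP_k$.
\end{theorem}

\begin{proof}
Choose $B\ge1$ with $e^{B-1}>4(3+B_0)$. Keep $k$ and $m$ fixed and let $L$ grow.

We first bound the total saving of $m$ centers. Given unit vectors $\vct u_1,\dots,\vct u_m$, let $\Gamma=\max_a\scalprod{\vct X}{\vct u_a}^2$. Let $j_a$ index a coordinate of $\vct u_a$ of largest absolute value, and let $U$ be the event that $T$ contains none of $j_1,\dots,j_m$. Then
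\[
\Gamma\le1-\frac14\ind_U+\sum_{a=1}^m\Big(\scalprod{\vct X}{\vct u_a}^2-\frac34-\frac14\ind\{j_a\in T\}\Big)_+.
\]
Lemma \ref{lem:slice} gives $\Ex\,\Gamma\le1-\Prob(U)/4+B_0m\rho^2$ and $\Ex\,\Gamma^2\le B_0m$. For large $L$,
\begin{equation}\label{eq:miss}
\Prob(U)\ge\prod_{s=0}^{m-1}\frac{d-L-s}{d-s}=(1-\rho)^m-o(1).
\end{equation}
Since $m\le k\ln k\le k(k-1)$,
\[
(1-\rho)^m\ge e^{-m/(k-1)}\ge e^{-1-m/k}\ge e^{B-1}\frac{\ln k}k,
\qquad
2\rho+B_0m\rho^2\le(3+B_0)\frac{\ln k}k.
\]
By the choice of $B$, there is an $\eta>0$ such that for all large $L$ and all choices of $\vct u_1,\dots,\vct u_m$,
\begin{equation}\label{eq:saving}
\Ex\,\Gamma\le1-2\rho-\eta.
\end{equation}

Next we pass from squared distances to $w$. Admissibility provides a $\tau>0$ at which $\varphi'(\tau)$ exists and is positive. There is then a constant $M$ such that
\[
\varphi(\tau-s)\ge\varphi(\tau)-(1+\eta)\varphi'(\tau)s-Ms^2,\qquad0\le s\le\tau.
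\]
Indeed, differentiability gives this for small $s$, and $\varphi\ge0$ gives it for the remaining $s$ once $M$ is large. Let $\varepsilon=\tau/R$ and consider the scaled vector $\sqrt\varepsilon\vct X$. Given $m$ centers $\vct c_a$, choose unit vectors $\vct u_a$ with $\vct c_a\in\mathbb R\vct u_a$. We have $0\le\varepsilon\Gamma\le\tau$ and $(1+\eta)(1-2\rho-\eta)\le1-2\rho-\eta^2$. So \eqref{eq:saving} gives
\begin{equation}\label{eq:integral}
\Ex\min_aw(\sqrt\varepsilon\vct X,\vct c_a)\ge\Ex\,\varphi(\tau-\varepsilon\Gamma)\ge\varphi(\tau)-\varepsilon\varphi'(\tau)(1-2\rho-\eta^2)-MB_0m\varepsilon^2.
\end{equation}
On the other hand, \eqref{eq:ej} shows that for $j\in T$,
\begin{equation}\label{eq:fractional}
w(\sqrt\varepsilon\vct X,\sqrt\varepsilon\vct e_j)=\varphi\big(\tau-\varepsilon(1-2\rho)\big)=\varphi(\tau)-\varepsilon\varphi'(\tau)(1-2\rho)+o(\varepsilon).
\end{equation}
As $L\to\infty$, $\varepsilon\to0$. Fix $L$ so large that the right side of \eqref{eq:integral} strictly exceeds \eqref{eq:fractional}.

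Finally we make the sites into exemplars. Let the dataset contain $n$ copies of each value of $\sqrt\varepsilon\vct X$ and one copy of each of the $d$ points $\sqrt\varepsilon\vct e_j$. Give each of these $d$ points weight $1/L$. A point with set $T$ assigns $1/L$ to each $\sqrt\varepsilon\vct e_j$ with $j\in T$. Each $\sqrt\varepsilon\vct e_j$ assigns $1/L$ to itself and to each of $L-1$ others of its kind. This is feasible for \textsc{LinKMed}, and its objective value tends to \eqref{eq:fractional} as $n\to\infty$. Meanwhile, every set of $m$ centers costs at least $1-o(1)$ times the left side of \eqref{eq:integral}, where the $o(1)$ does not depend on the centers. A large $n$ completes the proof.
\end{proof}

The repeated points can be perturbed into distinct ones, since both optimal values are continuous in the data. The same datasets show that free centers are essential.

\begin{proposition}\label{prop:exemplars}
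For squared distances, every $k\ge2$ and every $m\ge1$, there is a dataset on which every set of at most $m$ exemplars costs more than $\LP_k$.
\end{proposition}

\begin{proof}
Use the dataset above with $\varepsilon=1$, and let $\mathcal C$ consist of at most $m$ of its points. Let $U$ be the event that $T$ contains no $j$ with $\vct e_j\in\mathcal C$. Every other member of $\mathcal C$ has the form $\sqrt R\vct u$ for a unit vector $\vct u$. It lies within squared distance $R+2$ of $\vct X$ only if $\scalprod{\vct X}{\vct u}\ge(R-2)/(2\sqrt R)$. By the fourth moment bound of Lemma \ref{lem:slice}, this has probability $O(R^{-2})$. The distances in \eqref{eq:ej} are at most $R+2$, so
\[
\Ex\min_{\vct c\in\mathcal C}\|\vct X-\vct c\|^2\ge R-(1-2\rho)+2\,\Prob(U)-O(m/R).
\]
By \eqref{eq:miss}, the right side exceeds $R-(1-2\rho)+(1-\rho)^m$ when $L$ is large. Fix such an $L$ and let $n$ grow as before.
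\end{proof}

\section{Concluding remarks}\label{sec:end}

However large the dataset and its dimension, the advantage that \textsc{LinKMed} gains by splitting $k$ exemplars can be recovered with about $k\ln k$ free centers, and some datasets require that many. For squared distances the second term of the count is also determined, and two clusters need no extra center. Several questions remain.
\begin{itemize}
\item Does the term $-k\ln\ln k$ appear for every admissible dissimilarity? The lower bound is general, but Section \ref{sec:squared} expands a square.
\item What is $m_w(3)$ for squared distances? Is $p=2$ the only power for which $m_w(2)=2$? The triangle in the introduction excludes $p=1$.
\item The lower bound uses dimensions larger than $k$. How many centers are needed when the dimension is fixed, or grows slowly with $k$?
\end{itemize}

\section*{Appendix: derivation of Lemma \ref{lem:slice}}

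We use Theorem 4 of Hoeffding \cite{hoeffding}. It states that if $S_1$ and $S_2$ are the sums of samples of the same size drawn from a finite list of real numbers, without and with replacement respectively, then $\Ex f(S_1)\le\Ex f(S_2)$ for every continuous convex $f$.

\begin{proof}[Proof of Lemma \ref{lem:slice}]
Write $S=\scalprod{\vct X}{\vct u}$. We need two preliminary estimates.

First, let $\|\vct v\|\le1$ and $\max_j|v_j|\le b$, and put $\bar v=\sum_jv_j/d$. Then $\scalprod{\vct X}{\vct v}=\sum_{j\in T}v_j-L\bar v$. For real $\lambda$, the exponential series gives $e^{\lambda v_j}\le1+\lambda v_j+v_j^2e^{|\lambda|b}/b^2$. The average of $e^{\lambda v_j}$ over $j$ is therefore at most $\exp\big(\lambda\bar v+e^{|\lambda|b}/(db^2)\big)$. Hoeffding's theorem and $L/d=\rho$ yield
\begin{equation}\label{eq:mgf}
\Ex\,e^{\lambda\scalprod{\vct X}{\vct v}}\le\exp\big(\rho\,e^{|\lambda|b}/b^2\big).
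\end{equation}
Taking $\vct v=\vct u$, $b=1$ and $\lambda=\pm1$ gives $\Ex S^4\le24\,\Ex\cosh S\le24e^{e/2}$. This is the second claim of the lemma.

Second, for $j\in[d]$ let $W_j=\sum_{l\ne j}X_lu_l$ and $\sigma_j^2=1-u_j^2$. Given $j\in T$, the set $T\setminus\{j\}$ is a uniform $(L-1)$-element subset of the other $d-1$ indices. By Hoeffding's theorem, the conditional variance of $W_j$ is at most $(L-1)\sigma_j^2/(d-1)\le\rho\sigma_j^2$. Its conditional mean is $-\frac{1-\rho}{d-1}\sum_{l\ne j}u_l$, whose square is at most $\sigma_j^2/(d-1)\le\rho\sigma_j^2$. Since $\Prob(j\in T)=\rho$,
\begin{equation}\label{eq:W}
\Ex\big[W_j^2\,\ind\{j\in T\}\big]\le2\rho^2\sigma_j^2.
\end{equation}

Call $j$ \textit{large} if $|u_j|>1/3$. There are at most $8$ large indices, and their values $|u_j|$ sum to at most $3$. Note that $S=(1-\rho)u_j+W_j$ whenever $j\in T$. Split the first expectation of the lemma according to three cases.
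\begin{enumerate}
\item $j^*\in T$. If $\sigma_{j^*}=0$, then $S^2\le1$. Otherwise the Cauchy--Schwarz inequality gives
\[
S^2\le(u_{j^*}^2+\sigma_{j^*}^2)\Big((1-\rho)^2+\frac{W_{j^*}^2}{\sigma_{j^*}^2}\Big)\le1+\frac{W_{j^*}^2}{\sigma_{j^*}^2}.
\]
By \eqref{eq:W}, this case contributes at most $2\rho^2$.

\item $j^*\notin T$, but $T$ contains a large index $j$. Since $j\ne j^*$, we have $u_j^2\le1/2$, and so
\[
S^2\le\tfrac32u_j^2+3W_j^2\le\tfrac34+3W_j^2.
\]
Summing \eqref{eq:W} over the large indices shows that this case contributes at most $48\rho^2$.

\item $T$ contains neither $j^*$ nor a large index. Let $\vct v$ be $\vct u$ with its large coordinates set to zero. In this case $|S|\le\bar S$, where $\bar S=|\scalprod{\vct X}{\vct v}|+3\rho$. Apply \eqref{eq:mgf} with $b=1/3$ and $\lambda=\pm3\ln k$. Markov's inequality gives
\[
\Prob(\bar S\ge t)\le2e^9k^{9/k}k^{-3t}\le2e^{13}k^{-3t}.
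\]
Since $k\ge2$, and $3t>2$ for $t\ge\sqrt3/2$, this case contributes at most
\[
\Ex\big(\bar S^2-\tfrac34\big)_+=\int_{\sqrt3/2}^\infty2t\,\Prob(\bar S\ge t)\,dt\le4e^{13}\rho^2\int_{\sqrt3/2}^\infty t\,2^{2-3t}\,dt.
\]
\end{enumerate}
The three contributions add up to at most an absolute constant times $\rho^2$.
\end{proof}

\end{document}
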